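# A Sharp Threshold for Estimating a Constant Direct Effect When the Outcome's Parents Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit for direct discrimination can learn the parents of an outcome and then estimate the weighted controlled direct effect (WCDE) of a protected attribute. We determine the worst-case cost of not knowing those parents. We assume discrete covariates, a binary attribute with overlap, a constant direct effect, and a bounded terminal outcome whose parents are observed. With $n$ observations and a known parent set with $K$ strata, the minimax error has order $\min\{1,\sqrt K/n+1/\sqrt n\}$. Suppose instead that the parent set is one of two disjoint candidates with $K$ strata each. For every fixed $\eta\in(0,1)$, we prove that the error has order $\min\{1,K^{3/4}/n\}$ when $n\le(1-\eta)K$, and order $1/\sqrt n$ when $n\ge(1+\eta)K$. It therefore drops from $K^{-1/4}$ to $K^{-1/2}$ at one observation per stratum, where the known-parent problem has no jump. The lower bound applies to every method, even for faithful models without latent variables. The same rates hold up to logarithmic factors when the parents are an unknown set of $d$ out of $p\ge 2d$ binary covariates, with $K=2^d$.

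## 1 Introduction

Direct discrimination occurs when a protected attribute $X$ is a causal parent of a decision $Y$. Measuring it requires adjustment for other causes of $Y$, which an auditor often cannot name in advance. Maasch et al. (2025) address this with *local discovery for direct discrimination* (LD3). When $Y$ has no observed descendants and no hidden parents, LD3 finds its other parents with a linear number of conditional independence tests. These parents are then used to estimate the WCDE.

The guarantee for LD3 is asymptotic. In a reported simulation, however, the learned parents give the same estimator variance as the true ones. The natural strengthening would be a finite-sample guarantee that discovery costs essentially nothing.

The question matters most when strata are numerous. The liver allocation study of Maasch et al. finds nine or ten parents from about 21,000 records, and ten variables with three levels each already have 59,049 strata. If the adjustment set is known and the effect is constant, accurate estimation is possible with far fewer observations than strata (Zeng et al. 2024). We show that an unknown parent set changes this conclusion by a polynomial factor, and we locate the sample size at which the penalty disappears (Table 1).

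| Sample size | Parents known | Two disjoint candidates |
|---|---|---|
| $n\le(1-\eta)K$ | $\min\{1,K^{1/2}/n\}$ | $\min\{1,K^{3/4}/n\}$ |
| $n\ge(1+\eta)K$ | $n^{-1/2}$ | $n^{-1/2}$ |

*Table 1: Minimax error for a constant direct effect under Assumptions A1–A5, up to constants depending on $\eta$. Each candidate has $K$ strata.*

**Contributions** Our results concern a constant direct effect, discrete covariates and overlap (A1–A5 below).

1. **A lower bound for every audit.** When $n\le(1-\eta)K$, two disjoint candidates suffice to hide a direct effect of order $\min\{1,K^{3/4}/n\}$. Consistent estimation thus requires $n\gg K^{3/4}$, compared with $n\gg K^{1/2}$ for known parents.
2. **Matching estimators.** Two estimators attain the rates in Table 1. They handle any family of candidates at a cost logarithmic in its size, and they do not need faithfulness.
3. **A sharp threshold.** The two regimes meet at $n=K$, with leading constant one. This is the percolation threshold of the graph in which each observation joins its strata under two candidates.

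## 2 Preliminaries

The attribute is $X\in\{-1,1\}$ and the outcome is $Y\in[-1,1]$. The observed covariates $\mathbf Z$ each have a finite range with at least two values. The *strata* of $\mathbf S\subseteq\mathbf Z$ are the elements of the product of its ranges. We write $pa(Y)$ for the parents of $Y$. The letters $c,C$ denote positive constants that may change between lines.

### 2.1 Direct Discrimination

**Definition 1** (Structural direct criterion (SDC), Plečko and Bareinboim 2024). The SDC of a structural causal model (SCM) is $1$ if $X\in pa(Y)$ and $0$ otherwise.

**Definition 2** (WCDE, Maasch et al. 2025). Let $\mathbf M$ be the mediators that are parents of $Y$. The WCDE is
$$\sum_{\mathbf m}\big(\mathbb E[Y\mid do(X=1,\mathbf m)]-\mathbb E[Y\mid do(X=-1,\mathbf m)]\big)P(\mathbf m).$$

The auditor has a family $\mathcal S$ of candidate subsets of $\mathbf Z$, each with at most $K$ strata. Put $L=\log(2|\mathcal S|)$. The first two assumptions are those of LD3.

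- **A1** No observed variable is a descendant of $Y$.
- **A2** Every parent of $Y$ is observed.
- **A3** Some unknown $\mathbf S^*\in\mathcal S$ contains $pa(Y)\setminus\{X\}$.
- **A4** The effect is constant: $\mathbb E[Y\mid do(X=x,\mathbf S^*=\mathbf s)]=\tau x+f(\mathbf s)$, where $f$ is unknown.
- **A5** Overlap holds: $1/4\le P(X=1\mid\mathbf Z)\le3/4$.

These assumptions give $|\tau|\le1$ and
$$\mathbb E[Y\mid X,\mathbf Z]=\tau X+f(\mathbf S^*).\tag{1}$$
Every controlled direct effect equals $2\tau$, and so does the WCDE.

### 2.2 Minimax Error

**Definition 3** (Minimax error). $\mathcal R(n,\mathcal S)$ is the infimum of all $\rho$ for which some estimator from $n$ i.i.d. observations satisfies $P(|\hat\tau-\tau|>\rho)\le1/3$ in every SCM obeying A1–A5. Estimators may be randomized.

Our benchmark is an auditor who knows the parents. The achievable rate below is due to Zeng et al. (2024). Appendix A.5 gives a short proof of both bounds.

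**Proposition 1** (Known parents). *If $\mathbf S$ has $K$ strata, then $\mathcal R(n,\{\mathbf S\})\asymp\min\{1,\sqrt K/n+1/\sqrt n\}$.*

## 3 The Cost of Unknown Parents

### 3.1 A Lower Bound for Every Audit

**Theorem 1.** *For each $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. Suppose $1\le n\le(1-\eta)K$ and $\mathcal S$ contains disjoint sets $\mathbf A,\mathbf B$ with $K$ strata each. Then for some $\varepsilon\ge c_\eta\min\{1,K^{3/4}/n\}$, no test from $n$ observations distinguishes*
$$H_0:\ pa(Y)=\mathbf A,\ \tau=0\qquad\text{from}\qquad H_1:\ pa(Y)=\mathbf B\cup\{X\},\ \tau=\varepsilon$$
*with error probability at most $1/3$ in all such SCMs obeying A1–A5. This remains true if $Y$ is binary, there are no latent variables, and the distribution is strictly positive and faithful.*

The theorem limits both evaluation of the SDC and estimation of the WCDE. In particular, $\mathcal R(n,\mathcal S)\ge\varepsilon/2$.

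*Intuition.* Draw each observation as an edge between its $\mathbf A$-stratum and its $\mathbf B$-stratum. Give every stratum a hidden baseline, so that baselines differ by $\pm2\varepsilon$ across an edge. Let $X$ be a noisy reading of this difference, with the expected difference given $X$ equal to $\varepsilon X$. One hypothesis explains $Y$ by the $\mathbf A$-baseline. The other explains it by the $\mathbf B$-baseline plus $\varepsilon X$.

On a tree, the two explanations agree to first order in $\varepsilon$. A cycle separates them, because baseline differences around it must sum to zero. Below $n=K$ there are too few cycles to help. We also cancel the second-order discrepancy exactly on all trees with at most three edges. About $n^4/K^3$ larger trees remain, and each carries information of order $\varepsilon^4$. The proof is in Appendices A.1 and A.2.

**Remark 1** (Consequences for LD3). Take $n=K/2$. No discovery method followed by any estimator can guarantee error below a constant multiple of $K^{-1/4}$, although the true parents would give error $O(K^{-1/2})$. Extra tests and extra computation cannot remove this gap. Since $\mathbf A$ and $\mathbf B$ may be single categorical variables, the gap already occurs on four nodes.

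### 3.2 Matching Estimators

For candidates $\mathbf S,\mathbf S'$, a *quadruple* consists of distinct observations $(i,i',j,j')$ with
$$\mathbf S_i=\mathbf S_{i'},\qquad\mathbf S'_i=\mathbf S'_j,\qquad\mathbf S'_{i'}=\mathbf S'_{j'}.$$
For a trial effect $\tau'$, associate with the quadruple
$$D(\tau')=Y_i-Y_{i'}-\tau'(X_i-X_{i'}),\qquad\mathbf U=(X_i-X_{i'},\ X_j-X_{j'},\ Y_j-Y_{j'}).$$

> **Algorithm 1** (Sparse strata)
>
> 1. For all $\mathbf S,\mathbf S'\in\mathcal S$, use the covariates alone to choose a maximal family $\mathcal Q(\mathbf S,\mathbf S')$ of disjoint quadruples.
> 2. Set $\Delta(\mathbf S,\tau')=\max_{\mathbf S'}|\mathcal Q(\mathbf S,\mathbf S')|^{-1/2}\big\|\sum_{\mathcal Q(\mathbf S,\mathbf S')}D(\tau')\mathbf U\big\|_\infty$. An empty family contributes $0$.
> 3. Minimize $\Delta$ over $\mathcal S\times[-1,1]$ and return the minimizing $\tau'$.

**Theorem 2.** *Under A1–A5, if $n\le K$, Algorithm 1 has error at most $CL^{1/4}K^{3/4}/n$ with probability at least $2/3$.*

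> **Algorithm 2** (Dense strata)
>
> 1. For all $\mathbf S,\mathbf S'\in\mathcal S$, let $\Pi$ project $\mathbb R^n$ onto the orthogonal complement of the stratum indicators of $\mathbf S$ and of $\mathbf S'$. With data vectors $\mathbf x,\mathbf y$, set $\hat\tau(\mathbf S,\mathbf S')=\langle\Pi\mathbf x,\mathbf y\rangle/\|\Pi\mathbf x\|^2$, where $0/0=0$.
> 2. Choose $\hat{\mathbf S}$ to minimize $\max_{\mathbf S'}\hat\tau(\mathbf S,\mathbf S')-\min_{\mathbf S'}\hat\tau(\mathbf S,\mathbf S')$ over $\mathbf S$.
> 3. Return $\hat\tau(\hat{\mathbf S},\hat{\mathbf S})$, clipped to $[-1,1]$.

**Theorem 3.** *Under A1–A5, if $\eta\in(0,1)$ and $n\ge(1+\eta)K$, Algorithm 2 has error at most $C_\eta\sqrt{L/n}$ with probability at least $2/3$.*

*Intuition.* In Algorithm 1, observations $j,j'$ predict the baseline difference between $i,i'$ if the rival $\mathbf S'$ is correct. A wrong trial effect leaves residuals that correlate with $\mathbf U$. Algorithm 2 adjusts for two candidates additively, so it is unbiased if either is correct. Its residual degrees of freedom count the independent cycles of the observation graph. Above $n=K$ there are linearly many, whatever the covariate distribution. Proofs are in Appendices A.3 and A.4.

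**Time Complexity** Each algorithm performs a polynomial amount of work for each of the $|\mathcal S|^2$ pairs of candidates.

### 3.3 The Threshold

**Corollary 1.** *Fix $\eta\in(0,1)$, and suppose $\mathcal S$ contains two disjoint sets with $K$ strata each. Then*
$$c_\eta\min\Big\{1,\frac{K^{3/4}}n\Big\}\le\mathcal R(n,\mathcal S)\le C\min\Big\{1,\frac{L^{1/4}K^{3/4}}n\Big\}\qquad\text{if }n\le(1-\eta)K,$$
$$\frac c{\sqrt n}\le\mathcal R(n,\mathcal S)\le C_\eta\sqrt{\frac Ln}\qquad\text{if }n\ge(1+\eta)K.$$

This combines Theorems 1–3 with Proposition 1. For two candidates, the bounds match up to constants. If $\mathcal S$ consists of all $d$-subsets of $p\ge2d$ binary covariates, then $K=2^d$ and $L\le1+d\log p$.

**Remark 2** (Larger models). Theorem 1 also applies to models that allow heterogeneous effects, weaker overlap or latent non-parents, since these contain the hard instances. The upper bounds allow latent non-parents but use A4 and A5.

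## 4 Related Works

**Complexity of Discovery** Maasch et al. (2025) measure efficiency by the number of independence tests. Franquesa Monés, Zhang, and Uhler (2026) bound that number for global discovery. We count observations instead. Beretta, Harms, and Koch (2025) determine the sample complexity of selecting relevant variables for a noiseless Boolean outcome.

**Many Discrete Strata** The closest work is Zeng et al. (2024). For a known adjustment set, they show that a general average effect needs $K$ observations up to logarithmic factors, while a constant effect can be estimated with squared error $O(K/n^2+1/n)$. Theorem 1 shows that the latter rate is unattainable below the threshold with just one rival candidate, once $n\gg\sqrt K$. Canonne et al. (2018) test conditional independence given a known set, using statistics of four observations and a lower bound that matches three moments. We adapt both ideas to trees formed by two different stratifications.

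**Inference After Selection** Robins et al. (2003) and Leeb and Pötscher (2005) show that pointwise guarantees after selection need not be uniform. Zhao (2026) quantifies the length of honest intervals after discovery in linear Gaussian models. That work finds an $n^{-1/4}$ regime caused by known noise variances, a mechanism different from ours. Ghosh and Rothenhäusler (2025) handle several candidate adjustment sets by reweighting the target population.

**Borrowed Tools** The regression in Algorithm 2 is the two-way fixed effects estimator (Abowd, Kramarz, and Margolis 1999), whose graph interpretation is standard (Jochmans and Weidner 2019). Its selection step follows the pairwise comparison idea of Goldenshluger and Lepski (2011). Testing residuals against a prediction from other observations, as in Algorithm 1, appears in Lundborg et al. (2024). Our cycle bound uses a theorem of Kovačević (2026).

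## 5 Conclusion

For a constant direct effect with discrete covariates and overlap, the worst-case cost of unknown parents changes abruptly at one observation per stratum. Above this point, the known-parent rate is attainable up to a factor $O(\sqrt L)$. For $K^{3/4}\le n\le(1-\eta)K$, two disjoint candidates inflate the error by a factor of order $K^{1/4}$.

**Limitations and Future Directions** We do not determine the rate when $n/K\to1$, or the exact dependence on $L$. Our estimators enumerate candidates, so they lack the speed of LD3. The hard instances have densely dependent covariates and are faithful without a prescribed margin. Sparse covariate graphs or strong faithfulness might permit better rates. All results are worst-case statements and make no claim about a particular dataset.

## Appendix A: Proofs

### A.1 The Construction for Theorem 1

A *template* has $q$ left types $\alpha$, $q$ right types $\beta$, and weights $w_x(\alpha,\beta)\ge0$ for $x=\pm1$. Write $w=w_1+w_{-1}$. We require that each $w_x$ has row and column sums at most $1/2$, and that $w/4\le w_1\le3w/4$.

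A *tree* $T$ has $r\ge1$ edges. Each edge $e$ joins a left vertex $a_e$ to a right vertex $b_e$ and carries a sign $x_e$. A *typing* $t$ assigns each vertex a type on its own side. Its weight is
$$w(T,t)=\prod_ew_{x_e}(t(a_e),t(b_e)).$$
Summing out leaves one at a time shows that, for any vertex $v$ and type $u$,
$$\sum_{t:\,t(v)=u}w(T,t)\le2^{-r}.\tag{2}$$

For a mean function $\mu(\alpha,\beta,x)$, write $\mu_e=\mu(t(a_e),t(b_e),x_e)$. For an edge set $I$ and outcomes $y\in\{-1,1\}^r$, define
$$M_{T,I}(\mu)=\sum_tw(T,t)\prod_{e\in I}\mu_e,\qquad P_{T,y}(\mu)=\sum_tw(T,t)\prod_e(1+y_e\mu_e).$$
Expanding the product gives $P_{T,y}=\sum_IM_{T,I}\prod_{e\in I}y_e$.

Take one tree from each isomorphism class with $r\le3$, where isomorphisms preserve sides and signs. Let $\mathcal V$ be the space of arrays $(v_{T,I})$, indexed by these trees and nonempty $I$, that are invariant under automorphisms of $T$. Let $\mathcal V_A\subseteq\mathcal V$ consist of the arrays that depend on $I$ only through the number of its edges at each left vertex. Define $\mathcal V_B$ using right vertices.

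The array $M(\mu)$ lies in $\mathcal V$. It lies in $\mathcal V_A$ if $\mu$ depends only on $\alpha$, and in $\mathcal V_B$ if $\mu$ depends only on $\beta$. Because trees are connected, $M$ is additive over disjoint unions of templates.

A *block* is a template with $q=3$, all weights in $(1/12,1/6)$, and a baseline $\theta\in(-1/4,1/4)$ shared by its types.

**Lemma 1** (Correction blocks). *There is a finite disjoint union $\Gamma$ of blocks such that the derivative of $M^\Gamma$ at $\mu=\theta$ maps the functions $h(\alpha,\beta)$ onto $\mathcal V$, the functions $h(\alpha)$ onto $\mathcal V_A$, and the functions $h(\beta)$ onto $\mathcal V_B$.*

*Proof.* The spaces have finite dimension and $M$ is additive. It therefore suffices, in each case, to show that an array $v$ in the target space vanishes if it is orthogonal to all derivatives from all blocks. Orthogonality means
$$\sum_{T,I}v_{T,I}\,\theta^{|I|-1}\sum_tw(T,t)\sum_{e\in I}h_e=0.$$
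This holds on an open set of weights and baselines, so it is a polynomial identity.

Fix $T$, an integer $j\in\{1,\dots,r\}$, and an injective typing $t_0$. Such a typing exists because $r\le3$. Suppose $w(T',t)$ and $w(T,t_0)$ are the same monomial. Then $t_0^{-1}\circ t$ maps $T'$ to $T$, preserves signs, and is bijective on edges. It is onto on vertices, and both trees have $r+1$ vertices, so it is an isomorphism. The coefficient of $\theta^{j-1}w(T,t_0)$ thus gives
$$|\mathrm{Aut}\,T|\sum_{|I|=j}v_{T,I}\sum_{e\in I}h_e=0,\tag{3}$$
where $h_e$ is evaluated at $t_0$.

For general $h$, equation (3) is a linear relation among the indicator vectors of the $j$-subsets of a set with at most three elements. These vectors are linearly independent, so $v=0$.

For $h=h(\alpha)$, it is a relation among the vectors counting the edges of $I$ at each left vertex. Sets with the same count vector have the same $v_{T,I}$, so it suffices that the distinct count vectors be independent. There are three cases.

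- With one left vertex, there is a single nonzero vector.
- If all left degrees are one, the vectors are the indicators above.
- Otherwise the left degrees are $(2,1)$. The vectors are $(1,0),(0,1)$ for $j=1$, then $(2,0),(1,1)$ for $j=2$, and $(2,1)$ for $j=3$.

Each list is independent. The case $h=h(\beta)$ is symmetric. ∎

Fix $\Gamma$. It does not depend on $\varepsilon$, so all constants in the next lemma are absolute. A dot denotes $\partial_s$.

**Lemma 2** (Two explanations). *For every sufficiently small $\varepsilon>0$ there are a template with $q\asymp1/\varepsilon$ and $\sum_{\alpha,\beta}w(\alpha,\beta)\ge q-C$, and a smooth path $(\mu_s)_{s\in[0,1]}$, such that:*

*(a) $\mu_0=f(\alpha)$ and $\mu_1=g(\beta)+\varepsilon x$ for some $f,g$;*

*(b) $|\mu_s|\le1/2$ and $|\dot\mu_s|\le C\varepsilon$ wherever $w>0$;*

*(c) $P_{T,y}(\mu_s)$ is constant in $s$ when $r\le3$;*

*(d) $|\partial_s\log P_{T,y}(\mu_s)|\le Cr^3\varepsilon^2$ for every $T$ and $y$.*

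*Proof.* **Step 1: the ladder.** Let $m=\lfloor1/(8\varepsilon)\rfloor$. The ladder has levels $-m,\dots,m$ on each side, with baselines $\theta(\ell)=2\varepsilon\ell$. Its weights are
$$w_x(\alpha,\beta)=\frac{2+x(\alpha-\beta)}8\quad\text{if }|\alpha-\beta|=1,$$
and zero otherwise. Our template is the disjoint union of the ladder and $\Gamma$. It has the stated size and total weight. On the ladder, set $f=g=\theta$ and
$$\mu_s=(1-s)\theta(\alpha)+s(\theta(\beta)+\varepsilon x).$$

Root $T$ at a left vertex, and call a level $\ell$ *interior* if $|\ell|\le m-r$. Typings with a given interior root level have total weight $2^{-r}$. After normalization, the increments $\delta_e=t(a_e)-t(b_e)$ are independent signs with mean $x_e/2$. Hence $\dot\mu_{s,e}=\varepsilon(x_e-2\delta_e)$ has mean zero.

For $r\le3$ and root level $\ell$,
$$\partial_s\prod_{e\in I}\mu_{s,e}=\theta(\ell)^{|I|-1}\sum_{e\in I}\dot\mu_{s,e}+O(\varepsilon^2).$$
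Each of the $O(1/\varepsilon)$ interior levels therefore contributes $O(\varepsilon^2)$ to the derivative of $M$. Each of the $O(1)$ other levels contributes $O(\varepsilon)$. Thus
$$\partial_sM^{\rm lad}(\mu_s)=O(\varepsilon).\tag{4}$$

**Step 2: matching the endpoints.** For $r\le3$, let $\phi$ be the unique function on the vertices of $T$ with sum zero and $\phi(a_e)-\phi(b_e)=x_e$. Let $\bar\theta(t)$ be the average baseline of the vertices under $t$. Summing over typings in the whole template, define targets
$$Q^A_{T,I}=\sum_tw(T,t)\prod_{e\in I}\big(\bar\theta(t)+\varepsilon\phi(a_e)\big),\qquad Q^B_{T,I}=\sum_tw(T,t)\prod_{e\in I}\big(\bar\theta(t)+\varepsilon\phi(b_e)\big).$$
Then $Q^A\in\mathcal V_A$ and $Q^B\in\mathcal V_B$.

On the ladder, put $\psi_v=\theta(t(v))-\bar\theta(t)-\varepsilon\phi(v)$. These numbers sum to zero and satisfy $\psi_{a_e}-\psi_{b_e}=\varepsilon(2\delta_e-x_e)$. Each $\psi_v$ is thus a fixed linear combination of these edge differences. It is $O(\varepsilon)$, and it has mean zero given an interior root level. Moreover,
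$$\prod_{e\in I}\theta(t(a_e))-\prod_{e\in I}\big(\bar\theta(t)+\varepsilon\phi(a_e)\big)=\theta(\ell)^{|I|-1}\sum_{e\in I}\psi_{a_e}+O(\varepsilon^2).$$
Summing as in (4), the ladder's part of $Q^A$ is $M^{\rm lad}(f)+O(\varepsilon)$. The part from $\Gamma$ is $M^\Gamma(\theta)+O(\varepsilon)$. Hence $Q^A-M^{\rm lad}(f)$ is a point of $\mathcal V_A$ within $O(\varepsilon)$ of $M^\Gamma(\theta)$.

By Lemma 1 and the inverse function theorem, we can choose $f(\alpha)=\theta+O(\varepsilon)$ on $\Gamma$ so that $M(f)=Q^A$ on the whole template. Likewise, choose $g(\beta)=\theta+O(\varepsilon)$ on $\Gamma$ so that $M(g)=Q^B$. Both identities also hold for $I=\emptyset$. Expanding $\prod_{e\in I}(g_e+\varepsilon x_e)$ and using $\phi(b_e)+x_e=\phi(a_e)$ gives
$$M(g+\varepsilon x)=Q^A=M(f).\tag{5}$$

**Step 3: matching along the path.** Choose a subspace of the functions $h(\alpha,\beta)$ on $\Gamma$ that the derivative in Lemma 1 maps bijectively onto $\mathcal V$. For $(\mu,v)$ near $(\theta,M^\Gamma(\theta))$, the implicit function theorem gives a unique small $h(\mu,v)$ in this subspace with $M^\Gamma(\mu+h)=v$. The map $h$ is smooth and has bounded derivatives on a fixed neighborhood. On $\Gamma$, set
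$$\bar\mu_s=(1-s)f+s(g+\varepsilon x),\qquad\mu_s=\bar\mu_s+h\big(\bar\mu_s,\ Q^A-M^{\rm lad}(\mu_s)\big).$$
The last term uses the ladder path from Step 1. By (5) and uniqueness, the correction vanishes at $s=0$ and $s=1$. By (4), its derivative is $O(\varepsilon)$. Also $M(\mu_s)=Q^A$ for all $s$. This proves (a)–(c).

**Step 4: large trees.** Fix a small constant $c_0$. If $r^2\varepsilon>c_0$, then (b) bounds the logarithmic derivative by $Cr\varepsilon\le Cr^3\varepsilon^2/c_0$. Assume therefore that $r^2\varepsilon\le c_0$, and put $\mathcal L(z)=\prod_e(1+y_ez)$.

In a typing of positive weight with root baseline $z$, every $\mu_{s,e}$ equals $z+O(r\varepsilon)$. Any product of factors $1+y_e\mu_{s,e}$ over distinct edges is then $1+O(r^2\varepsilon)$ times its value at $z$. An interior root level consequently contributes at least $c2^{-r}\mathcal L(z)$ to $P_{T,y}$. Because the $\dot\mu_{s,e}$ are centered, it contributes $O(r^3\varepsilon^2)2^{-r}\mathcal L(z)$ to $\dot P_{T,y}$. Together, the interior levels contribute $O(r^3\varepsilon^2)P_{T,y}$ to the derivative.

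There are at most $2r+C$ other root types. By (2), one with baseline $z$ contributes at most $Cr\varepsilon2^{-r}\mathcal L(z)$ in absolute value. At least $c/(r\varepsilon)$ interior levels have baselines within $1/(4r)$ of $z$, and $\mathcal L$ varies by a bounded factor on that interval. Hence $2^{-r}\mathcal L(z)\le Cr\varepsilon P_{T,y}$. These root types also contribute $O(r^3\varepsilon^2)P_{T,y}$ in total, which proves (d). ∎

### A.2 Proof of Theorem 1

Take $Y\in\{-1,1\}$. Constants $c,C$ in this proof depend only on $\eta$. Suppose a test has error at most $1/3$ on the positive, faithful models without latent variables.

**Step 1: removing faithfulness and positivity.** Use a complete DAG on $\{X\}\cup\mathbf Z$, and add $Y$ as a sink with the parents specified by the hypothesis. With $\tau$ fixed, the parameters are $f$ and the law of $(X,\mathbf Z)$. They form a convex set with nonempty interior. Each conditional independence is a system of polynomial equations in them.

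Consider a pairwise independence that the DAG does not imply.

- If it concerns $V,V'\in\{X\}\cup\mathbf Z$, it fails when $f=0$ and $(X,\mathbf Z)$ is uniform on two configurations that differ exactly in $V,V'$.
- If it concerns $Y$ and $V$, some parent $V'$ of $Y$ lies outside the conditioning set, possibly $V'=V$. Use two configurations that differ exactly in $\{V,V'\}$, and choose $f$ so that their outcome means differ. The independence again fails.

These witnesses need not obey overlap. They show that the equations are not identities, so positive faithful laws are dense under each hypothesis. Rejection probabilities are continuous in the law. The test therefore has error at most $1/3$ on every binary-outcome law obeying A5 and (1) with $(\mathbf S^*,\tau)=(\mathbf A,0)$ or $(\mathbf B,\varepsilon)$.

**Step 2: parameters.** We choose a small $c_1$ depending on $\eta$, and then a large $K_0$. If $K\le K_0$, take $f=0$, a common law of $(X,\mathbf Z)$, and $\varepsilon=1/(2K_0)$. The sample laws are within $1/4$ in total variation, a contradiction.

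Assume $K>K_0$. A test may ignore observations, so we may also assume $n\ge K^{3/4}$. Apply Lemma 2 with $\varepsilon=c_1K^{3/4}/n$, and set
$$k=(1-\eta/3)K,\qquad\lambda=\frac n{(1-2\eta/3)K},\qquad\kappa=\frac kq.$$
Then $\lambda\le1-\eta/3$, $\lambda k\ge(1+\eta/3)n$, and $\kappa\ge cc_1K^{3/4}$.

View $w$ as a symmetric matrix on all $2q$ types, with zeros within each side. Brouwer's theorem gives $\gamma\in[0,1]^{2q}$ such that
$$\gamma_u=e^{-\lambda+\deg(u)},\qquad\deg(u):=\lambda\sum_{u'}w(u,u')\gamma_{u'}\le\lambda.\tag{6}$$
Let $\Xi=\sum_u(1-\gamma_u)$. Summing $1-\gamma_u\le\lambda-\deg(u)$ gives $\Xi\le\lambda(C+\Xi)$, so $\Xi\le C$.

**Step 3: a random graph.** Build a multigraph $G$ as follows.

1. Independently create $\mathrm{Poisson}(\kappa\gamma_u)$ vertices of each type $u$.
2. For each left–right pair of types $\alpha,\beta$ and each sign $x$, join every vertex pair of those types by an independent $\mathrm{Poisson}(\lambda w_x(\alpha,\beta)/\kappa)$ number of edges with sign $x$.
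3. Give each edge an independent outcome $y\in\{-1,1\}$ with mean $\mu_s(\alpha,\beta,x)$.

The expected number of edges is at least $\lambda\kappa(q-C-\Xi)\ge\lambda k(1-C\varepsilon)$. This exceeds $(1+\eta/4)n$ for small $c_1$. The variance is at most $\lambda k+2\lambda^2k+\lambda^2q=O(n)$. Let $\mathcal E$ be the event that there are at least $n$ edges and at most $K$ vertices on each side. By Chebyshev's inequality, $P(\mathcal E)\ge3/4$ for large $K_0$. This probability does not depend on $s$.

On $\mathcal E$, inject the left and right vertices uniformly at random into the strata of $\mathbf A$ and $\mathbf B$. Hold all other covariates constant. Order the edges at random and give the first $n$ to the test. Conditional on the typed vertices, the injections and the edge count, these observations are i.i.d. Their law obeys A5. It obeys (1) with $(\mathbf A,0)$ when $s=0$, and with $(\mathbf B,\varepsilon)$ when $s=1$.

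Let $\Phi(G)$ be the resulting rejection probability, with $\Phi=0$ outside $\mathcal E$. It depends only on the isomorphism class of $G$ with its types erased. The assumed test gives
$$\mathbb E_1\Phi-\mathbb E_0\Phi\ge P(\mathcal E)/3\ge1/4.\tag{7}$$
We will contradict (7).

**Step 4: an exact formula for small components.** Ignore isolated vertices. Call a component *good* if it is a tree with at most $\sqrt\kappa$ vertices, and *bad* otherwise. Parallel edges count as cycles.

Let $F=(T,y,t)$ be a tree on vertex set $\{1,\dots,r+1\}$, with outcomes and types. Define
$$\nu(F)=\frac{\kappa\lambda^re^{-\lambda(r+1)}}{(r+1)!}\,w(T,t)\prod_e\frac{1+y_e\mu_{s,e}}2.$$
For a component $F$ of $G$, let $H(F)$ be the total edge rate of all vertex pairs meeting $F$, minus $\sum_{v\in F}\deg(t(v))$.

We use the multivariate Mecke equation (Last and Penrose 2017, Theorem 4.4). It evaluates an expected sum over distinct Poisson points by integrating those points against their intensity and adding them to an independent copy of the process. Together with (6), it gives
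$$\mathbb E\sum_{F\text{ good}}\Psi(F,G\setminus F)=\sum_F\nu(F)\,\mathbb E\big[e^{-H(F)}\Psi(F,G)\big].\tag{8}$$
Here and below, sums against $\nu$ run over trees of good size. On the right, $H(F)$ is computed after adding $F$ to $G$. The exponential arises from the probability that no further edge meets $F$.

Applying the same argument to two components gives, for any function $\chi$ of a component,
$$\mathbb E\sum_{F\ne F'\text{ good}}\chi(F)\chi(F')e^{H(F)+H(F')}=\sum_{F,F'}\nu(F)\nu(F')\chi(F)\chi(F')e^{J(F,F')}.\tag{9}$$
The term $J(F,F')$ is the edge rate between the two trees, which $H(F)+H(F')$ counts twice. It satisfies $0\le J\le(r+1)(r'+1)/\kappa\le1$.

**Step 5: three estimates.**

*Tree sizes.* Put $\zeta=\lambda e^{1-\lambda}$. It is bounded away from one and is at most $e\lambda$. By (2) and Cayley's formula, the $\nu$-mass of $r$-edge trees with a specified type at a specified vertex is at most
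$$\kappa\lambda^re^{-\lambda(r+1)}\frac{(r+1)^{r-1}}{(r+1)!}\le e\kappa\zeta^r.\tag{10}$$
The mass of all $r$-edge trees is therefore at most $2ek\zeta^r$.

*Rate fluctuations.* On the right of (8), $H(F)$ is an internal rate of at most $(r+1)^2/\kappa$ plus a centered Poisson sum. The jumps of this sum are at most $(r+1)/\kappa\le1$, and its mean before centering is at most $r+1$. Since $e^z-1-z\le z^2$ for $|z|\le1$,
$$\mathbb Ee^{\pm H(F)}\le e^{2(r+1)^2/\kappa}\le1+Cr^2/\kappa.\tag{11}$$

*Bad components.* An edge in a component with a cycle is the first edge of a path $v_1,\dots,v_j$ that has an additional edge from $v_j$ to an earlier vertex. The expected number of such configurations is at most $\sum_j2k\lambda^{j-1}\cdot j\lambda/\kappa\le Cq$.

Exploration from the two ends of an edge is dominated by two $\mathrm{Poisson}(\lambda)$ branching processes. These are subcritical and have exponential size tails. The expected number of edges in components with more than $\sqrt\kappa$ vertices is thus at most $Cke^{-c\sqrt\kappa}$, which is below one for large $K_0$. Bad components therefore contain at most $Cq$ edges in expectation.

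**Step 6: decomposing the score.** Define
$$\xi(F)=\sum_{e\in F}\frac{y_e\dot\mu_{s,e}}{1+y_e\mu_{s,e}},\qquad\bar\xi(F)=\partial_s\log P_{T,y}(\mu_s),$$
where the second definition applies to trees. Only the outcomes depend on $s$, so $\partial_s\mathbb E_s\Phi=\mathbb E_s[\Phi\sum_F\xi(F)]$.

For fixed $(T,y)$, we have $\sum_t\nu(F)(\xi(F)-\bar\xi(F))=0$. Since $\Phi$ does not depend on types, (8) yields
$$\mathbb E_s\Big[\Phi\sum_{F\text{ good}}(\xi(F)-\bar\xi(F))e^{H(F)}\Big]=0.$$
Subtracting this identity gives $|\partial_s\mathbb E_s\Phi|\le\mathbb E_s|E_1|+\mathbb E_s|E_2|$, where
$$E_1=\sum_{F\text{ bad}}\xi(F)+\sum_{F\text{ good}}\xi(F)(1-e^{H(F)}),\qquad E_2=\sum_{F\text{ good}}\bar\xi(F)e^{H(F)}.$$

Condition on everything except the outcomes. The edge terms of $\xi$ are then independent, centered and $O(\varepsilon)$. Using (8), (10), (11) and $e^{-H}(1-e^H)^2=e^H+e^{-H}-2$, we obtain
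$$\mathbb E_sE_1^2\le C\varepsilon^2q+C\sum_rk\zeta^r\cdot r\varepsilon^2\cdot\frac{r^2}\kappa\le C\varepsilon^2q\le C\varepsilon.$$

By Lemma 2, $\bar\xi=0$ for $r\le3$, and $|\bar\xi|\le Cr^3\varepsilon^2$ for all $r$. By (8), (10) and (11), the diagonal terms of $\mathbb E_sE_2^2$ total at most
$$C\varepsilon^4\sum_{r\ge4}r^6k\zeta^r\le Ck\lambda^4\varepsilon^4.$$

For the off-diagonal terms, use (9). Since $\sum_F\nu(F)\bar\xi(F)=\sum_F\nu(F)\xi(F)=0$, we may replace $e^J$ by $e^J-1$, which lies in $[0,2J]$. By (10),
$$\sum_{F'\text{ with }r'\text{ edges}}\nu(F')J(F,F')\le e(r+1)(r'+1)\zeta^{r'}.$$
The off-diagonal terms thus total at most $C\varepsilon^4k\sum_{r,r'\ge4}(rr')^4\zeta^{r+r'}\le Ck\lambda^8\varepsilon^4$.

Finally, $\varepsilon\le c_1$ and $k\lambda^4\varepsilon^4\le81c_1^4$. Hence $|\partial_s\mathbb E_s\Phi|\le C(\sqrt{c_1}+c_1^2)$ for all $s\in[0,1]$. For small $c_1$, this contradicts (7). ∎

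### A.3 Proof of Theorem 2

**Lemma 3** (Many quadruples). *If $4\le n\le K$, then for each pair of candidates, $|\mathcal Q(\mathbf S,\mathbf S')|\ge cn^4/K^3$ with probability at least $1-e^{-cn^4/K^3}$.*

*Proof.* Using auxiliary randomness, split each stratum of probability $\pi$ into $\lceil K\pi\rceil$ equally likely pieces. Each candidate now has at most $2K$ pieces, each of probability at most $1/K$. A quadruple for the pieces is also one for the original strata.

Let $\pi(a,b)$ be the joint law of the pieces, with second marginal $\pi(b)$. By Cauchy–Schwarz, four observations form a quadruple with probability
$$\sum_a\Big(\sum_b\pi(a,b)\pi(b)\Big)^2\ge\frac{(\sum_b\pi(b)^2)^2}{2K}\ge(2K)^{-3}.$$

Assign a separate group of $\lfloor n/4\rfloor$ observations to each of the four roles. Let $W$ count the resulting quadruples, so $\mathbb EW\ge cn^4/K^3$. Let $W'$ count ordered intersecting pairs of them, including equal pairs.

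The matching constraints form the path $j,i,i',j'$. Given one quadruple and a nonempty set of shared roles, expose the remaining roles of a second quadruple along this path. Each has at most $n$ choices, and each choice matches with probability at most $1/K$. Hence $\mathbb EW'\le15\,\mathbb EW$.

Let $N^*$ be the largest number of disjoint quadruples among those counted. Turán's theorem gives $N^*\ge W^2/W'$, with $0/0=0$. Cauchy–Schwarz then gives $\mathbb EN^*\ge(\mathbb EW)^2/\mathbb EW'\ge\mathbb EW/15$.

Deleting one observation lowers $N^*$ by zero or one, and these decrements sum to at most $4N^*$. For such functions, McDiarmid and Reed (2006) prove
$$P(N^*\le\mathbb EN^*-z)\le\exp\Big(-\frac{z^2}{2(4\mathbb EN^*+z/3)}\Big).$$
Take $z=\mathbb EN^*/2$. Every maximal disjoint family has size at least $N^*/4$, which completes the proof. ∎

We may assume that $n^4/K^3$ exceeds a large multiple of $L$, since otherwise the claimed error bound is trivial. By Lemma 3 and a union bound, with probability at least $0.9$,
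$$N_{\mathbf S}:=|\mathcal Q(\mathbf S,\mathbf S^*)|\ge cn^4/K^3\quad\text{for all }\mathbf S.$$

*The truth has a small score.* Condition on all attributes and covariates. For quadruples in $\mathcal Q(\mathbf S^*,\mathbf S')$, the variable $D(\tau)$ is centered and independent of $\mathbf U$. Different quadruples are independent. Hoeffding's inequality and a union bound give $\Delta(\mathbf S^*,\tau)\le C\sqrt L$ with probability at least $0.9$.

*A wrong effect has a large score.* For a quadruple in $\mathcal Q(\mathbf S,\mathbf S^*)$, put
$$V(\tau')=(\tau-\tau')U_1-\tau U_2+U_3.$$
Given attributes and covariates, $D(\tau')$ and $V(\tau')$ are independent. Both have mean $(\tau-\tau')U_1+f(\mathbf S^*_i)-f(\mathbf S^*_{i'})$. Given only the covariates, A5 implies $\mathrm{Var}(U_1)\ge3/2$. Therefore
$$\mathbb E[D(\tau')V(\tau')\mid\mathbf Z_1,\dots,\mathbf Z_n]\ge\tfrac32(\tau-\tau')^2.$$

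The product is a quadratic in $\tau'$ with bounded coefficients. Apply Hoeffding's inequality to each coefficient and take a union bound over $\mathbf S$. With probability at least $0.9$, simultaneously for all $\mathbf S$ and $\tau'\in[-1,1]$,
$$\tfrac32N_{\mathbf S}(\tau-\tau')^2-C\sqrt{N_{\mathbf S}L}\le\sum_{\mathcal Q(\mathbf S,\mathbf S^*)}D(\tau')V(\tau')\le4\sqrt{N_{\mathbf S}}\,\Delta(\mathbf S,\tau').$$
On the intersection of the three events, the minimizer $(\hat{\mathbf S},\hat\tau)$ satisfies
$$(\tau-\hat\tau)^2\le C\sqrt{L/N_{\hat{\mathbf S}}}\le C\sqrt{LK^3/n^4}.\qquad∎$$

### A.4 Proof of Theorem 3

The *cycle rank* of a multigraph is the least number of edges whose removal leaves a forest.

**Lemma 4** (Many cycles). *Draw $n\ge(1+\eta)K$ edges i.i.d. from any distribution on pairs of distinct vertices among $2K$ vertices. The cycle rank is at least $c_\eta n$ with probability at least $1-C_\eta e^{-c_\eta n}$.*

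*Proof.* If $n\ge4K$, the cycle rank is at least $n-2K\ge n/2$. Assume $n<4K$. By enlarging $C_\eta$, we may assume that $K$ is large. Put $v=2K$ and $j=\lceil(1+\eta/2)K\rceil$.

Kovačević (2026) proves the following for a finite matroid whose automorphism group is transitive on its elements. The probability that $j$ i.i.d. elements are distinct and independent is maximized by the uniform distribution. Apply this to the graphic matroid of the complete graph. The probability that $j$ of our edges form a forest is at most $j!\,F_{v,j}\binom v2^{-j}$, where $F_{v,j}$ counts labeled forests with $v$ vertices and $j$ edges.

The generating function $u(z)=\sum_{i\ge1}i^{i-2}z^i/i!$ of labeled trees satisfies $u(1/e)=1/2$. Hence
$$F_{v,j}=\frac{v!}{(v-j)!}[z^v]u(z)^{v-j}\le\frac{v!}{(v-j)!}e^v2^{-(v-j)}.$$
By Stirling's formula, the forest probability is at most $\exp(v\varphi(j/v)+O(\log v))$, where
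$$\varphi(z)=z\log(2z)-(1-z)\log(2(1-z))+1-2z.$$
We have $\varphi(1/2)=0$ and $\varphi'(z)=\log(4z(1-z))<0$ for $z>1/2$. Since $j/v\ge1/2+\eta/4$, the forest probability is at most $C_\eta e^{-c_\eta K}$.

Fix $\delta\le\eta/2$. If the cycle rank is at most $\delta K$, removing some $\lfloor\delta K\rfloor$ observations leaves a forest with at least $j$ edges. There are at most $(4e/\delta)^{\delta K}$ choices of these observations. A union bound with sufficiently small $\delta$ proves the lemma. ∎

We may assume $n\ge C_\eta L$, since otherwise the theorem is trivial. Fix $\mathbf S'$ and let $\Pi$ be the projection for $(\mathbf S^*,\mathbf S')$. The stratum indicators form the incidence matrix of a bipartite multigraph on at most $2K$ vertices. Thus $\operatorname{rank}\Pi$ is its cycle rank, and Lemma 4 applies.

Given the covariates, A5 implies $\mathbb E\|\Pi\mathbf x\|^2\ge\frac34\operatorname{rank}\Pi$. A convex 1-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by $z$ with probability at most $4e^{-z^2/16}$ (Talagrand 1996). Apply this to $\|\Pi\mathbf x\|$. Together with Lemma 4, it gives $\|\Pi\mathbf x\|^2\ge c_\eta n$ except with probability $C_\eta e^{-c_\eta n}$. This bound holds for all $\mathbf S'$ with probability at least $0.9$.

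The projection removes the term $f(\mathbf S^*)$ in (1). Writing $\mathbf e$ for the vector of outcome noise,
$$\hat\tau(\mathbf S^*,\mathbf S')-\tau=\frac{\langle\Pi\mathbf x,\mathbf e\rangle}{\|\Pi\mathbf x\|^2}.$$
Given attributes and covariates, the entries of $\mathbf e$ are independent, centered and bounded. By Hoeffding's inequality, all these errors are at most $\rho=C_\eta\sqrt{L/n}$ with total probability at least $0.8$.

On this event, the estimates for $\mathbf S^*$ have range at most $2\rho$, so the same holds for $\hat{\mathbf S}$. Since $\hat\tau$ is symmetric in its arguments,
$$|\hat\tau(\hat{\mathbf S},\hat{\mathbf S})-\tau|\le2\rho+|\hat\tau(\hat{\mathbf S},\mathbf S^*)-\tau|\le3\rho.\qquad∎$$

### A.5 Proof of Proposition 1

*Upper bound.* The estimator $0$ has error at most one, so assume $n^2/K$ is large. Form a maximal family of $N$ disjoint pairs of observations that share a stratum. If $n\le K$, the proof of Lemma 3 with two roles gives $N\ge cn^2/K$ with probability at least $0.9$. If $n\ge2K$, then $N\ge(n-K)/2\ge n/4$. For intermediate $n$, use only $K$ observations. By A5 and Chebyshev's inequality, the estimator
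$$\frac{\sum(X_i-X_{i'})(Y_i-Y_{i'})}{\sum(X_i-X_{i'})^2}$$
has error $O(N^{-1/2})$ with conditional probability at least $0.8$.

*Lower bound.* Let the strata be uniform, and give them independent uniform signs $\sigma_{\mathbf s}$. Set $\mathbb E[X\mid\mathbf s]=\sigma_{\mathbf s}/2$. Compare binary outcomes of mean $0$ with binary outcomes of mean $\varepsilon(X-2\sigma_{\mathbf s})$, for $\varepsilon\le1/6$.

Since $\mathbb E[\sigma_{\mathbf s}\mid X]=X/2$ for a single observation, a stratum observed once has the same law under both mixtures. At most $n^2/K$ observations share a stratum, in expectation. Strata are independent given their counts, so convexity bounds the Kullback–Leibler divergence by $C\varepsilon^2n^2/K$. Pinsker's inequality gives the lower bound $c\min\{1,\sqrt K/n\}$.

Comparing outcome means $0$ and $\varepsilon X$ gives divergence at most $Cn\varepsilon^2$, and hence the lower bound $c/\sqrt n$. ∎
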